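# A Sharp Threshold for Recovery From Quantizer Saturation in Distributed Economic Dispatch Over Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Quantized dispatch algorithms with dynamic scaling are usually tuned, from a bound on the initial state, so that no quantizer ever saturates. This paper asks which scaling functions $h(t)$ let the algorithm recover when saturation does occur. We study the push-pull algorithm with heavy-ball momentum of Shi, Sun, and Mu, for smooth strongly convex costs with capacity limits. On every strongly connected digraph, a summable scaling, such as the usual geometric one, pins two generators at opposite limits from an open set of initial states. For symmetric weights, small step sizes, enough quantization levels, and regularly decaying $h$, we obtain an exact criterion. If $\sum_t h(t)^{4/3}=\infty$, the dispatch converges from every initial state with error $O(h(t))$. Otherwise the prices are unbounded from an open set of initial states, and the dispatch fails to converge if the optimum lies strictly inside the limits. For $h(t)=Ct^{-p}$, the threshold is $p=3/4$. The step sizes and the number of levels are independent of the initial state.**

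***Note to Practitioners*—A quantizer whose range shrinks geometrically can be overloaded permanently by a bad initial state. On two-way networks with symmetric weights, small step sizes, and enough levels, a range that shrinks like $t^{-3/4}$ removes this risk. It also removes the need to restart the quantizers after a load change. Under the same conditions, every faster power law can fail, however many levels are used.**

***Index Terms*— Distributed economic dispatch, dynamic scaling, gradient tracking, initialization-free algorithm, quantizer saturation.**

## I. Introduction

In the distributed economic dispatch problem (EDP), generators agree on a cheapest way to meet demand by exchanging messages with their neighbors. When links carry finitely many symbols, each agent commonly sends a quantized difference between its state and the estimate held by its neighbors. The quantizer step $h(t)$ shrinks on a preset schedule, so that the estimates become exact.

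This scheme was developed for average consensus in [2] and extended to subgradient methods in [3], gradient tracking over digraphs in [4], and primal-dual methods in [5]. Shi, Sun, and Mu [1] combined the robust tracking recursion of [4] with heavy-ball momentum and applied it to the EDP. These analyses select the number of levels or the initial scale from a bound on the initial state, and then show that saturation never occurs. The method of [1] is described as initialization-free, since its surplus variable needs no initial constraint. Its number of levels nevertheless depends on the initial state, and $h(t)$ is restarted when the demand changes.

Other works avoid the issue by changing the communication scheme. The scale is adapted to the signal in [6], [7], and [8], and the number of bits varies in [9]. The self-healing method of [10] starts from any state but exchanges real numbers. Among recent dispatch methods, the sign-based algorithm of [11] reaches a neighborhood of the optimum with a fixed step, and the momentum analysis of [12] excludes saturation. We know of no result that identifies the preset schedules under which the original scheme recovers from saturation.

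A natural guess is that $\sum_t h(t)=\infty$ suffices, because the estimates can then travel any distance. This guess is wrong. The contributions are as follows.

- For symmetric weights, small step sizes, enough levels, and regularly decaying $h$, we show that the algorithm of [1] converges for every instance and every initial state if and only if $\sum_t h(t)^{4/3}=\infty$. Unlike [1]–[5], no bound on the initial state enters the design. The same criterion holds for the consensus protocol of [2].
- On every strongly connected digraph and for all step sizes, we show that a summable scaling fails from an open set of initial states.

The proof treats the saturated algorithm as a weakly damped mechanical system. It borrows the virial identity and the idea of an adiabatic invariant from classical mechanics [13, §§10, 49], and a completion of squares from the proof of Hardy's inequality [14].

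*Organization:* Section II gives the network model and the problem. Section III recalls the algorithm and proves the criterion. Sections IV and V contain examples and conclusions. Two lemmas are proved in the Appendix.

*Notations:* The vector of ones is $\mathbf 1$, the mean of $y\in\mathbb R^n$ is $\bar y$, and $\Pi=I-\mathbf 1\mathbf 1^T/n$. The Euclidean norm is $\|\cdot\|$. For a sequence $y$, we write $\Delta y=y(t+1)-y(t)$.

## II. Preliminaries

### A. Graph Theory

There are $n\ge2$ agents. The matrix $\mathcal A$ is row stochastic and $\mathcal B$ is column stochastic. Their $(i,j)$ entries are positive exactly when $i=j$ or agent $i$ hears agent $j$. Links are error-free.

*Assumption 1:* The network is strongly connected.

The *symmetric case* is $\mathcal A=\mathcal B=W=W^T$. Then $L=I-W$ is positive semidefinite, $\|L\|\le2$, $\|L\|_\infty\le 2$, and its pseudoinverse satisfies $L^+L=\Pi$.

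### B. Problem Formulation

The EDP is

$$\min_x\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=\sum_{i=1}^n d_i,\quad x_i\in[x_i^{\min},x_i^{\max}].\tag{1}$$

*Assumption 2:* Each $f_i$ is $\mu$-strongly convex with a $\nu$-Lipschitz derivative. The limits are finite, and some feasible point lies strictly inside all of them.

The unique solution is denoted by $x^*$.

### C. Lagrange Multiplier Method

Let $\phi_i(\lambda)$ be the projection of $(f_i')^{-1}(\lambda)$ onto $[x_i^{\min},x_i^{\max}]$, and let $\psi_i=\phi_i-d_i$. These maps are bounded, nondecreasing, and $1/\mu$-Lipschitz. They act on vectors coordinatewise. Put $\bar\psi(\lambda)=\frac1n\sum_i\psi_i(\lambda)$.

*Lemma 1:* Under Assumption 2, the zeros of $\bar\psi$ form a nonempty compact interval $\mathcal I$. For some $c>0$ and all $\lambda$,

$$\|\phi(\lambda\mathbf 1)-x^*\|_1=n|\bar\psi(\lambda)|,\qquad|\bar\psi(\lambda)|\ge c\min\{\operatorname{dist}(\lambda,\mathcal I),1\}.\tag{2}$$

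*Proof:* Strict feasibility makes $\bar\psi$ negative near $-\infty$ and positive near $+\infty$. For $\lambda\in\mathcal I$, the optimality conditions give $\phi(\lambda\mathbf 1)=x^*$. For other $\lambda$, the differences $\phi_i(\lambda)-x_i^*$ have a common sign, which proves the identity.

Each $\phi_i$ has slope at least $1/\nu$ on $[f_i'(x_i^{\min}),f_i'(x_i^{\max})]$ and is constant on either side. Since $\bar\psi>0$ to the right of $\mathcal I$, one of these intervals contains a right neighborhood of $\max\mathcal I$. The left side is analogous, and the inequality follows. □

The dual function is affine wherever all generators are at their limits. We therefore do not use the dual strong convexity invoked in [1, Lemma 3].

## III. Algorithm Development

### A. Algorithm Design

Let $Q$ round to the nearest element of $\{-K,\dots,K\}$, with ties toward zero. For $t\ge1$, the algorithm of [1], with $K$ levels on each side for both variables, is

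$$\begin{aligned}
\hat r(t)&=\hat r(t-1)+u(t),& u(t)&=h(t)Q\big((r(t)-\hat r(t-1))/h(t)\big),\\
\hat s(t)&=\hat s(t-1)+v(t),& v(t)&=h(t)Q\big((s(t)-\hat s(t-1))/h(t)\big),
\end{aligned}\tag{3}$$

$$\begin{aligned}
r(t+1)&=r(t)+\alpha(\mathcal A-I)\hat r(t)-\eta(s(t)-s(t-1))+\theta(r(t)-r(t-1)),\\
x(t+1)&=\phi(r(t+1)),\\
s(t+1)&=(1-\beta)s(t)+\beta\mathcal B\hat s(t)+x(t+1)-d.
\end{aligned}\tag{4}$$

Here $\alpha,\eta>0$, $\beta\in(0,1)$, and $\theta\in[0,1)$. The vector $r$ holds the prices and $s$ the surplus variables.

Put $k(t)=Kh(t)$, so that $|u_i|,|v_i|\le k$. If $|r_i(t)-\hat r_i(t)|>h(t)/2$, the quantizer is saturated. In that case $u_i(t)=k(t)\operatorname{sign}(r_i(t)-\hat r_i(t))$, and $\hat r_i(t)$ lies between $\hat r_i(t-1)$ and $r_i(t)$.

*Assumption 3:* The scaling $h$ is positive and nonincreasing. The sequence $\rho(t)=1-h(t+1)/h(t)$ satisfies $t\rho(t)\to p\in(0,\infty)$ and $\Delta\rho=O(t^{-2})$.

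Summing $\ln(1-\rho)$, and using $\Delta(th)=h\,(1-(t+1)\rho)$, gives

$$h(t)=t^{-p+o(1)},\qquad\sum_{j\le t}h(j)\sim\frac{t\,h(t)}{1-p}\quad\text{if }p<1.\tag{5}$$

Failures will start in the following sets. Let $\sigma=(1,-1,0,\dots,0)^T$. The set $\Sigma_R$ consists of the initial states with $\hat r(0)=\hat s(0)=0$, as in [1], and

$$\|r(j)-R\sigma\|_\infty<1,\qquad\|s(j)\|_\infty<1,\qquad j=0,1.$$

It is open in the variables $r$ and $s$.

*Remark 1:* The following heuristic is not used in the proofs. During saturation, the backlog $r-\hat r$ moves like a bouncing ball under gravity $k(t)$, losing energy at a rate of order $k^2$. On average, two thirds of its energy $E$ is potential. Hence $\dot E\approx\frac23(\dot k/k)E-k^2$, or $\frac{d}{dt}(k^{-2/3}E)\approx-k^{4/3}$. Every initial oscillation is exhausted only if $k^{4/3}$ is not summable.

### B. Recovery Proof

Lemma 2 reduces the price loop to a relay system, and Lemma 3 gives its energy balance. Theorems 1 and 2 then establish failure, and Theorem 3 establishes recovery.

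Set $a=\alpha/(1-\theta)$, $b=\eta/(1-\theta)$, and $\tau=\theta/(1-\theta)$. Define

$$\delta(t)=r(t)-r(t-1),\quad z(t)=s(t)-s(t-1),\quad g(t)=a(\mathcal A-I)\hat r(t),$$

and $q(t)=r(t)+\tau\delta(t)+b\,s(t-1)$. Then (4) gives

$$\delta(t+1)=\theta\delta(t)+(1-\theta)(g(t)-bz(t)),\qquad\Delta q=g.\tag{6}$$

In the symmetric case, $\bar q$ is constant. With $\Phi_i(\lambda)=\lambda+(b/\beta)\psi_i(\lambda)$, we also have, for $t\ge2$,

$$\begin{aligned}
s(t-1)&=W\hat s(t-1)+\big(\psi(r(t))-z(t)\big)/\beta,\\
q(t)&=\Phi(r(t))+bW\hat s(t-1)+\tau\delta(t)-bz(t)/\beta.
\end{aligned}\tag{7}$$

Define the corrected backlog

$$\begin{aligned}
X(t)&=q(t)-\Phi(\hat r(t))-bW\hat s(t-1)-\tau g(t)\\
&=\Phi(r(t))-\Phi(\hat r(t))+\tau(\delta(t)-g(t))-bz(t)/\beta.
\end{aligned}\tag{8}$$

Throughout the symmetric case, fix $\varepsilon=\min\{1/(200n),\,1/(2\|L^+\|_\infty)\}$.

*Lemma 2:* Let Assumptions 1–3 hold in the symmetric case. There is $\varepsilon_0>0$, depending only on $W,\theta,\beta,\mu$, with the following property. If

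$$\max\{\alpha,\eta,1/K\}\le\varepsilon_0,\tag{9}$$

then $a\le\varepsilon$ and $b\le\varepsilon\beta\mu$, and every trajectory has a time $t_*$ after which, with $\ell_i=|g_i|+k$,

$$|\delta_i|+|z_i|=O(\ell_i),\tag{10}$$

$$\Delta X=g(t)-u(t+1)+\omega(t),\qquad\|\omega(t)\|_\infty\le\varepsilon k(t),\tag{11}$$

$$u_i(t)=k(t)\operatorname{sign}X_i(t)\quad\text{whenever }|X_i(t)|>\varepsilon\ell_i(t).\tag{12}$$

A single $t_*$ serves all initial states in all the sets $\Sigma_R$.

*Proof:* See Appendix A. □

From here on, $u$ without an argument means $u(t+1)$. Other quantities are evaluated at $t$, and a prime denotes time $t+1$. Define

$$T=\tfrac a2\hat r^TL\hat r,\quad N=\|X\|_1,\quad E=T+kN,\quad V=X^T\Pi\hat r,\quad F=E+\tfrac\rho3V.$$

The quantities $T$, $\|g\|^2$, and $\|\Pi\hat r\|^2$ agree up to constant factors, so $|V|=O(E^{3/2}/k)$.

To account for sign changes of $X_i$, let $\Gamma$ be the sum of $|g_i|$ over the indices with $|X_i|\le2|g_i|$. Let $Y=\sum_iY_i$, where $Y_i$ is the projection of $X_i\operatorname{sign}g_i$ onto $[-3|g_i|,3|g_i|]$. Both $\Gamma$ and $Y$ are $O(\sqrt E)$. Call an index $i$ *regular* if $|X_i|>\max\{2|g_i|,8k\}$.

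*Lemma 3:* Under the conditions of Lemma 2, for $t\ge t_*$, every regular index satisfies $u_i=k'\operatorname{sign}X_i$. Moreover,

$$\Gamma\le\Delta Y+3nk,\tag{13}$$

$$\Delta E=-\|u\|^2-\rho kN+\Lambda,\qquad-17nk^2-4k\Gamma\le\Lambda\le14n\varepsilon k^2+2\varepsilon k\Gamma,\tag{14}$$

$$\Delta V=kN-2T-n\bar X\bar u+O(k\sqrt E+k^2+E/t),\tag{15}$$

$$\Delta F+\tfrac{2\rho}3F=-\|u\|^2-\tfrac\rho3n\bar X\bar u+\Lambda+O(\Xi),\tag{16}$$

where $\Xi=(k\sqrt E+k^2)/t+(E+E^{3/2}/k)/t^2$. The implied constants do not depend on the trajectory.

*Proof:* See Appendix B. □

*Lemma 4:* Let $G(t)\ge0$, $k'/k\to1$, and $M,c>0$. Suppose that, for large $t$, we have $\Delta G\le Mk^2$, and also $\Delta G\le-ck^2$ whenever $G\ge Mk^2$. If $G<Mk^2$ infinitely often, then $G=O(k^2)$.

*Proof:* For large $t$, the bound $G\le3Mk^2$ implies $G'\le\max\{2M,3M-c\}k^2\le3Mk'^2$. It therefore persists once it holds. □

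***Theorem 1:*** Let Assumptions 1 and 2 hold on any digraph, with any $K$ and any step sizes. Suppose $h>0$ and $\sum_th(t)<\infty$. For all large $R$ and every initial state in $\Sigma_R$, one generator eventually stays at its upper limit and another at its lower limit.

*Proof:* The estimates $\hat r$ and $\hat s$ converge and are bounded by $\sum_tk(t)$. Since $\psi$ is bounded, (4) and (6) bound $s$ and $\delta$ independently of $R$ and $t$. Hence there are times $t_R\to\infty$ such that $u_1(t)=k(t)$ and $u_2(t)=-k(t)$ for $t\le t_R$. For large $R$,

$$\hat r_1(\infty)-\hat r_2(\infty)\ge2\sum_{t\le t_R}k(t)-2\sum_{t>t_R}k(t)>0.$$

Strong connectivity gives $g(\infty)\ne0$. The positive left Perron vector of $\mathcal A$ is orthogonal to $g(\infty)$, so $g(\infty)$ has entries of both signs. Finally, $\Delta q=g$ and $q-r$ is bounded. Thus $r(t)/t\to g(\infty)$, which proves the claim. □

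***Theorem 2:*** Let Assumptions 1–3 and (9) hold in the symmetric case, and suppose $\sum_th(t)^{4/3}<\infty$. For all large $R$ and every initial state in $\Sigma_R$, the sequence $r(t)$ is unbounded. In particular, some generator is at a capacity limit infinitely often.

*Proof:* By (5) and the proof of Theorem 1, we may assume $3/4\le p\le1$. Put $\hat E=k^{-2/3}E$. In Steps 1 and 2, all asymptotic estimates are uniform over the sets $\Sigma_R$.

*Step 1: An almost monotone quantity.* Let $H=F+4kY$. By (13), (14), and (16),

$$\Delta H+\tfrac{2\rho}3H\ge-O\big(k^2+k|\bar X|/t+\Xi\big).$$

Since $\bar\sigma=0$, the constant $\bar q$ is bounded independently of $R$. The first line of (8) then gives $|\bar X|=O(1+\sum_{j\le t}k(j))$.

At any time when $\hat E\le4$, we have

$$\Xi=O(k^{4/3}/t+t^{-2}),\qquad H-E=O(1/t+k^{4/3})=o(k^{2/3}).$$

Let $J=k^{-2/3}H$. Using $(k'/k)^{2/3}=1-2\rho/3+O(t^{-2})$, we obtain at these times

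$$J=\hat E+o(1),\qquad\Delta J\ge-O\Big(k^{4/3}+\frac{k^{1/3}|\bar X|}t+\frac{k^{2/3}}t+\frac{k^{-2/3}}{t^2}\Big).\tag{17}$$

The last expression is summable. Indeed, by (5), its second term is $O(k^{4/3})$ if $p<1$ and at most $t^{-4/3+o(1)}$ if $p=1$. Its last two terms are summable by (5) as well.

*Step 2: A barrier.* Choose $t_0\ge t_*$ large, independently of $R$. By (6) and (8), $X(t_0)-R\sigma$ is bounded independently of $R$. Thus $\hat E(t_0)\ge4$ for large $R$. We claim that $\hat E(t)\ge1$ for all $t\ge t_0$.

Otherwise, let $t_2$ be the first violation, and let $t_1\in[t_0,t_2)$ be the last time with $\hat E\ge4$. By (14),

$$E'\ge(1-\rho)E-O(k^2+k\sqrt E),$$

so $\hat E(t_1+1)\ge3$ if $t_0$ is large. On $[t_1+1,t_2]$ we have $\hat E<4$, and (17) applies. Summing it gives $\hat E(t_2)\ge3-o(1)$ as $t_0\to\infty$, a contradiction.

*Step 3: Unbounded prices.* Suppose $r$ is bounded. The quantizer satisfies

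$$|\hat r_i(t)|\le\max\{|\hat r_i(t-1)|,\ |r_i(t)|+h(t)/2\},$$

so $\hat r$ is bounded. By (8) and (10), so are $X$, $E$, and $V$. Now (15) and Step 2 give

$$\Delta V=-2E+O(k+1/t)\le-k^{2/3}$$

for large $t$. Since $\sum_tk^{2/3}=\infty$, this contradicts the boundedness of $V$. □

***Theorem 3:*** Let Assumptions 1–3 and (9) hold in the symmetric case, and suppose $\sum_th(t)^{4/3}=\infty$. From every initial state,

$$\|x(t)-x^*\|=O(h(t)).$$

The implied constant may depend on the initial state and the instance.

*Proof:* By (5), $p\le3/4$, so $\gamma=2p/3\le1/2$. All statements below concern large $t$.

*Step 1: Preliminary bounds.* By (5), $\|\hat r\|=O(tk)$, and hence $|Y|=O(tk)$. Equations (13) and (14) give $\Delta(E-2\varepsilon kY)\le O(k^2)$. Since $|Y|=O(\sqrt E)$, it follows that

$$E=O\Big(1+\sum_{j\le t}k(j)^2\Big).$$

By (5), the right side is at most $t^{-1/2+o(1)}(tk)^2$. Consequently,

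$$\sqrt E=O(t^{4/5}k),\qquad\Xi=o(k^2)+O(t^{-6/5})E,\qquad F=(1+o(1))E.\tag{18}$$

Next, (11) gives $\Delta\bar X=-\bar u+\bar\omega$. By (5), the quantity $m=\bar X/t$ therefore satisfies $|m|\le6k$.

*Step 2: A Lyapunov function.* Let $Z=\gamma n\bar X^2/(4t)$. Then $0\le Z\le E$. Since $\Delta(\bar X^2/t)=2m\,\Delta\bar X-m^2+o(k^2)$,

$$\Delta Z+\tfrac{2\rho}3Z\le-\tfrac\gamma2nm\bar u-\tfrac{\gamma(1-\gamma)}4nm^2+2n\varepsilon k^2+o(k^2).\tag{19}$$

Choose $M_1$ such that $3\varepsilon k|Y|\le E/4+M_1k^2$, and set

$$H=F+Z-3\varepsilon kY+M_1k^2.$$

Then $E/2\le H\le3E+2M_1k^2$.

In (16), the term $\frac\rho3n\bar X\bar u$ equals $\frac\gamma2nm\bar u+o(k^2)$. The quadratic terms of (16) and (19) thus add up to

$$-\|u\|^2-\gamma nm\bar u-\tfrac{\gamma(1-\gamma)}4nm^2=-\big\|u+\tfrac{\gamma m}2\mathbf 1\big\|^2-\tfrac{\gamma(1-2\gamma)}4nm^2.$$

The last term is nonpositive because $\gamma\le1/2$. Using (13), (14), and (18), we obtain

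$$\Delta H+\tfrac{2\rho}3H\le-D+25n\varepsilon k^2+o(k^2)+O(t^{-6/5})H,\tag{20}$$

where $D=\|u+\frac{\gamma m}2\mathbf 1\|^2+\varepsilon k\Gamma$.

*Step 3: Decay of the energy.* We show that $D\ge k^2/4$ whenever $E\ge Mk^2$, for a suitable constant $M$. This is clear if $\Gamma\ge k/\varepsilon$. Otherwise, every irregular index satisfies

$$|X_i|\le(2/\varepsilon+8)k,\qquad|g_i|\le(1/\varepsilon+4)k.$$

For large $M$, the condition $E\ge Mk^2$ then forces a regular index $j$ to exist. There are two cases.

- If $|m|\le k$, then $|u_j+\gamma m/2|\ge k'-k/4\ge k/2$.
- If $|m|>k$, some $X_i$ has the sign of $m$ and satisfies $|X_i|>tk$. This index is regular, so $|u_i+\gamma m/2|\ge k'\ge k/2$.

This proves the bound on $D$. Since $25n\varepsilon\le1/8$, (20) gives constants $c_1$ and $M_2\ge1$ such that

$$H'\le\big(1-\tfrac{2\rho}3+c_1t^{-6/5}\big)H+\begin{cases}-k^2/10,&H\ge M_2k^2,\\ k^2,&H<M_2k^2.\end{cases}\tag{21}$$

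The running product of the factors in parentheses is comparable to $k^{2/3}$. Suppose $H\ge M_2k^2$ for all large $t$. Dividing (21) by this product and summing would make $H$ negative, because $\sum_tk^{4/3}=\infty$. Hence $H<M_2k^2$ infinitely often. The factors are eventually at most one, so Lemma 4 gives $E=O(k^2)$.

*Step 4: The surplus loop.* By Step 3, (8), and (10), the vectors $\Pi\hat r$, $\delta$, $z$, and $r-\hat r$ are all $O(k)$.

The map $\bar\Phi(\lambda)=\lambda+(b/\beta)\bar\psi(\lambda)$ has slopes in $[1,2]$. Put $\lambda(y)=\bar\Phi^{-1}(\bar q-by)$, and let $y(t)$ be the mean of $\hat s(t-1)$. Averaging the second line of (7) gives

$$r(t)=\lambda(y(t))\mathbf 1+O(k).\tag{22}$$

Define $\zeta(t)=-L\hat s(t-1)+\psi(\lambda(y(t))\mathbf 1)/\beta$. The first line of (7) gives $s(t)-\hat s(t-1)=\zeta(t)+O(k)$. Therefore $v_i=k\operatorname{sign}\zeta_i$ unless $\zeta_i=O(k)$, and

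$$\zeta^Tv\ge k\|\zeta\|_1-O(k^2).\tag{23}$$

Since $\lambda(\cdot)$ is $b$-Lipschitz, we also have $\Delta\zeta=-Lv+\tilde\omega$ with $\|\tilde\omega\|_\infty\le\varepsilon k$, and $\Delta y=\bar v$.

The mean of $\zeta$ is $\kappa(y)=\bar\psi(\lambda(y))/\beta$, a nonincreasing Lipschitz function of $y$. Fix a zero $y_0$ of $\kappa$ and set

$$G=\tfrac12\zeta^TL^+\zeta-n\int_{y_0}^{y}\kappa(w)\,dw\ \ge0.$$

By (23) and the choice of $\varepsilon$,

$$\Delta G=-\zeta^Tv+\zeta^TL^+\tilde\omega+O(k^2)\le-\tfrac k2\|\zeta\|_1+O(k^2).$$

The integral term of $G$ is at most $n|\kappa(y)|$ times the distance from $y$ to the zeros of $\kappa$. As $\lambda(\cdot)$ is bi-Lipschitz, Lemma 1 shows that $G=O(\|\zeta\|^2)$ when $\zeta$ is small. Hence, for some $c_2,M_3>0$,

$$\Delta G\le-c_2k\min\{\sqrt G,1\}+M_3k^2.$$

For large $M_4$, the condition $G\ge M_4k^2$ implies

$$\Delta G\le-\tfrac{c_2}2k\min\{\sqrt G,1\}\le-M_3k^2.$$

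This cannot hold for all large $t$. Since $\sum_tk=\infty$, it would first force $G\le1$, and then $\Delta\sqrt G\le-c_2k/4$ forever. Lemma 4 now gives $G=O(k^2)$.

Finally, the integral term is a convex function of $y$ with minimum zero and Lipschitz derivative $-n\kappa$. Thus $\kappa(y)^2=O(G)=O(k^2)$. Equations (2) and (22) give $\|x-x^*\|_1=O(k)$. □

*Corollary 1:* Let Assumptions 1–3 and (9) hold in the symmetric case, with $x^*$ strictly inside the limits. Then (3)–(4) converges to $x^*$ from every initial state if and only if $\sum_th(t)^{4/3}=\infty$.

*Remark 2:* The proof of Theorem 3 allows an arbitrary state at an arbitrary starting time, provided all agents hold the same copies of $\hat r$ and $\hat s$. Its conclusion therefore survives finitely many demand changes that preserve Assumption 2, without restarting $h$.

## IV. Examples

The following examples are consequences of the theorems. No numerical experiments are reported.

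*Example 1:* Take the five generators of [1, Example 1], with $K=500$ and $h(t)=100\cdot0.95^t$. Every optimal output exceeds 64. By Theorem 1, on any strongly connected network there are initial states from which one generator eventually produces zero forever. The required $R$ is large, so this is consistent with [1], where $K$ is chosen from the initial state. With symmetric weights, condition (9), and $h(t)=Ct^{-3/4}$, the same instance converges from every state, although three limits are active at the optimum.

*Example 2:* The scalings $h(t)=Ct^{-p}(\ln(t+1))^{-e}$, with $p>0$ and $e\ge0$, satisfy Assumption 3. Under the conditions of Corollary 1, recovery from every state occurs exactly when $p<3/4$, or when $p=3/4$ and $e\le3/4$. In particular, $h(t)=C/t$ fails, although its estimates can travel an unlimited distance.

*Example 3:* Setting $\eta=\theta=0$ turns the price update into the average consensus protocol of [2]. Only Step 4 of Theorem 3 uses $\eta>0$. Hence, for symmetric weights and under Assumptions 1 and 3 and condition (9), this protocol reaches the average from every initial state if and only if $\sum_th(t)^{4/3}=\infty$. Its error is then $O(h(t))$.

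## V. Conclusion

For symmetric weights, small step sizes, enough levels, and regularly decaying scalings, divergence of $\sum_th(t)^{4/3}$ is the exact condition for the quantized push-pull dispatch algorithm to converge for every instance and initial state. On general digraphs, we have shown only that summable scalings fail. Nonsummable scalings with nonsymmetric weights remain open, as does the smallest admissible number of levels.

## Appendix

### A. Proof of Lemma 2

Let $w=\delta-g$. We have $|\Delta g_i|\le2ak$. By (4) and (6), for $t\ge2$,

$$\begin{aligned}
w(t+1)&=\theta w(t)-(1-\theta)bz(t)-\Delta g,\\
z(t+1)&=(1-\beta)z(t)+\beta Wv(t)+\psi(r(t+1))-\psi(r(t)).
\end{aligned}$$

Once $\rho\le a$, we also have $\ell_i'\ge(1-3a)\ell_i$. The ratios $\tilde w=|w_i|/\ell_i$ and $\tilde z=|z_i|/\ell_i$ therefore satisfy

$$\tilde w'\le\frac{\theta\tilde w+b\tilde z+2a}{1-3a},\qquad\tilde z'\le\frac{(1-\beta)\tilde z+1}{1-3a}+\frac{\tilde w'+1}\mu.$$

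Substitute the first inequality into the second. As $a,b\to0$, the matrix of the resulting comparison system tends to a triangular matrix with diagonal entries $\theta$ and $1-\beta$. For small $a$ and $b$, it is a uniform contraction in a weighted maximum norm.

Thus eventually $\tilde z\le c$, and the first inequality then gives $\tilde w\le c(a+b)$. Here $c$ depends only on $\theta,\beta,\mu$. This proves (10).

The waiting time depends on the trajectory only through the sizes of $w$ and $z$ at one fixed time. On the sets $\Sigma_R$, these sizes are bounded independently of $R$, because $\psi$ is bounded and $\|\delta(1)\|_\infty<2$. This gives the common $t_*$.

The first line of (8), together with (6), gives (11) with

$$\omega(t)=-\tfrac b\beta\big[\psi(\hat r(t+1))-\psi(\hat r(t))\big]-bWv(t)+\tau aLu(t+1).$$

Its entries are at most $(b/(\beta\mu)+b+2\tau a)k\le\varepsilon k$ in absolute value when $\varepsilon_0$ is small.

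Decrease $\varepsilon_0$ further so that

$$a\le\varepsilon,\qquad b\le\varepsilon\beta\mu,\qquad|\tau w_i-bz_i/\beta|\le\varepsilon\ell_i/2,\qquad1/K\le\varepsilon/2.$$

If $|X_i|>\varepsilon\ell_i$, the second line of (8) shows that $\Phi_i(r_i)-\Phi_i(\hat r_i)$ has the sign of $X_i$ and absolute value greater than $h$. The map $\Phi_i$ is increasing and 2-Lipschitz. Hence $r_i-\hat r_i$ has the same sign and absolute value greater than $h/2$. The quantizer is saturated, and (12) follows. □

### B. Proof of Lemma 3

Let $\chi_i=1$ if $|X_i|\le2|g_i|$, and $\chi_i=0$ otherwise, so that $\Gamma=\sum_i\chi_i|g_i|$.

*Sign changes.* The function $Y_i$ is 1-Lipschitz in $X_i$ and 3-Lipschitz in $g_i$. Replacing $X_i$ by $X_i+g_i$ never decreases it, and increases it by $|g_i|$ when $\chi_i=1$. By (11),

$$\Delta Y_i\ge\chi_i|g_i|-(1+\varepsilon+6a)k,$$

which proves (13).

*Regular indices.* Both $|\Delta X_i|$ and $\ell_i'$ are at most $|g_i|+2k$. For a regular index, this is less than $\frac34|X_i|$. Hence $X_i'$ has the sign of $X_i$, and $|X_i'|>|X_i|/4>\varepsilon\ell_i'$. By (12), $u_i=k'\operatorname{sign}X_i$.

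An irregular index satisfies

$$|X_i|\le2\chi_i|g_i|+8k,\qquad|g_i|\le\chi_i|g_i|+4k.\tag{24}$$

*Energy.* Define the nonnegative quantities

$$P_i^+=k'|X_i'|-u_iX_i',\qquad P_i^-=k'|X_i|-u_iX_i.$$

Both vanish at regular indices. By (12), $P_i^+\le2k'\varepsilon\ell_i'$, and clearly $P_i^-\le2k|X_i|$. Therefore (24) gives

$$\sum_iP_i^+\le2\varepsilon k\Gamma+12n\varepsilon k^2,\qquad\sum_iP_i^-\le4k\Gamma+16nk^2.\tag{25}$$

Direct expansion and (11) yield

$$\begin{aligned}
\Delta T&=-u^Tg+\tfrac a2u^TLu,\\
k'\Delta N&=u^Tg-\|u\|^2+u^T\omega+\sum_i(P_i^+-P_i^-).
\end{aligned}$$

Since $\Delta E=\Delta T+k'\Delta N-\rho kN$, the identity in (14) holds with

$$\Lambda=\tfrac a2u^TLu+u^T\omega+\sum_i(P_i^+-P_i^-).$$

The first term lies in $[0,n\varepsilon k^2]$, and the second is at most $n\varepsilon k^2$ in absolute value. Together with (25), this gives the bounds on $\Lambda$.

*Virial identity.* We have $\Delta V=(\Delta X)^T\Pi\hat r+(X')^T\Pi u$. Since $g^T\Pi\hat r=-2T$, the first term is $-2T+O(k\sqrt E)$. The second term is

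$$X^Tu-n\bar X\bar u+O(k\sqrt E+k^2).$$

By (25),

$$X^Tu=k'N-\sum_iP_i^-=kN+O(E/t+k\sqrt E+k^2).$$

This proves (15).

Finally, use $3kN=2E+(kN-2T)$ and (15) to eliminate $\rho kN$ from (14). This gives

$$\Delta E+\tfrac\rho3\Delta V+\tfrac{2\rho}3E=-\|u\|^2-\tfrac\rho3n\bar X\bar u+\Lambda+O(\Xi).$$

The left side differs from $\Delta F+\frac{2\rho}3F$ by $O((|V|+|\Delta V|)/t^2)$, by Assumption 3. This difference is $O(\Xi)$, because $|V|=O(E^{3/2}/k)$ and (15) gives $|\Delta V|=O(E+k^2)$. Hence (16) holds. □
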